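\documentclass[pre,aps,onecolumn,notitlepage,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\usepackage{bm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\BH}{\mathbf{BH}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cin}{c_{\rm in}}
\newcommand{\cout}{c_{\rm out}}
\newcommand{\wsum}[1]{\big\langle\!\big\langle #1 \big\rangle\!\big\rangle}

\begin{document}
\title{Exact Bethe Hessian thresholds for minority communities in sparse networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

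\begin{abstract}
Spectral clustering with the Bethe Hessian estimates the number of communities by counting negative eigenvalues. When small and large communities have different expected degrees, the usual regularization $\eta$ lies inside the bulk of the non-backtracking spectrum, beyond the reach of the existing bounded-degree theory. We determine the count for irreducible stochastic block models with a fixed number of linear-size communities and bounded expected degrees, at every $|\eta|>1$ other than the bulk radius. Away from its transition points, the count equals with high probability the number of eigenvalues above one of an explicit integral operator. We also identify the limits of the negative eigenvalues and of their eigenvectors. For the assortative planted partition with two community sizes, this gives the exact threshold at which the eigenvectors separate communities of the same size. At the usual regularization, the threshold departs in both directions from the rule $\lambda_r^2/\lambda_1=1$ proposed by Li and Peel: majority communities always need a strictly larger ratio, whereas there are models in which minority communities are separated at an arbitrarily small one. When all expected degrees equal $d$, the count has a closed form. It shows that each signal eigenvalue with $\sqrt d<|\lambda_r|<d$ produces a real non-backtracking eigenvalue near $d/\lambda_r$, as predicted by Dall'Amico, Couillet and Tremblay.
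\end{abstract}
\maketitle

\section{Introduction}
Many networks contain a few large communities alongside many small ones~\cite{leskovec}. A standard tool for finding communities in a sparse network is the Bethe Hessian~\cite{saade}, a symmetric matrix that depends on one regularization parameter $\eta$. Its negative eigenvalues are counted to estimate the number of communities, and the corresponding eigenvectors are used for clustering. Li and Peel~\cite{lipeel} asked when this method sees the small groups, which they call \emph{minority communities}. In the stochastic block model (SBM), they associated each contrast between communities with an eigenvalue $\lambda_r$ of the signal matrix. Supported by simulations, they proposed that with $\eta=\sqrt d$, where $d$ is the average degree, a contrast becomes visible when $\lambda_r^2/\lambda_1$ exceeds one. This ratio has the form of the Kesten-Stigum bound.

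The rigorous theory at bounded degree rests on the non-backtracking matrix~\cite{krzakala}. By the Ihara-Bass formula~\cite{bass}, the Bethe Hessian with $|\eta|>1$ is singular exactly when $\eta$ is an eigenvalue of that matrix. The eigenvalues outside the disk of radius $\sqrt{\lambda_1}$, which contains the bulk, are known~\cite{blm,stephanmassoulie}. One can therefore follow the Bethe Hessian as $\eta$ decreases from infinity to the edge of the disk. If all communities have the same expected degree, then $d=\lambda_1$ and the usual regularization lies on this edge. For that case, Stephan and Zhu~\cite{stephanzhu} counted the negative outliers when $d\ge2$, and Dong and McKenzie extended the count to all $d>1$~\cite{dm1} and analyzed the eigenspaces~\cite{dm2}. Mohanty et al.~\cite{mrw} used the Bethe Hessian for robust recovery.

The main model of Ref.~\cite{lipeel} falls outside this theory. Its minority nodes have smaller expected degree, so $d<\lambda_1$ and $\eta=\sqrt d$ is strictly inside the disk. The interior matters for equal degrees as well. Dall'Amico et al.~\cite{dct1} predicted real non-backtracking eigenvalues at $d/\lambda_r$ and recommended these values for $\eta$. Coste and Zhu~\cite{costezhu} proved the prediction for two communities when the degree grows faster than $\log n$. We are not aware of an earlier determination of the count inside the disk at bounded degree.

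We give such a determination, allowing unequal sizes and unequal expected degrees. For every $|\eta|>1$ with $\eta^2\ne\lambda_1$, and away from transition points, the negative eigenvalues are described by a \emph{transfer operator} that is computed from a recursion on a random tree (Theorem~\ref{thm:main}). This yields the exact Bethe Hessian thresholds for minority and majority communities in the assortative model of Ref.~\cite{lipeel} (Theorem~\ref{thm:minority}). The rule $\lambda_r^2/\lambda_1=1$ turns out to be neither sufficient nor necessary. For equal degrees we find the relevant eigenvalues of the operator in closed form (Theorem~\ref{thm:equal}), which proves the prediction on real non-backtracking eigenvalues at bounded degree.

The main difficulty is to exclude negative eigenvalues other than the expected ones. Rare subtrees produce eigenvalues arbitrarily close to zero, so there is no spectral gap to work with. We add a single node to the network and compare a smoothed projection onto the negative eigenvectors before and after. The comparison has a small \emph{relative} error, and it shows that each negative eigenvector is asymptotically a function of the labelled neighborhoods. Several ingredients have a history. The tree recursion goes back to Abou-Chacra et al.~\cite{ata}, and at zero energy it is the conductance recursion of Lyons~\cite{lyons}. Bessel kernels occur in the supersymmetric treatment of sparse matrices~\cite{mirlin}. Outlying eigenvectors have been computed non-rigorously by the cavity method~\cite{kawamoto}, and local modifications of the graph are central to the analysis of random regular graphs by Huang and Yau~\cite{huangyau}.

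Section~\ref{sec:model} sets up the model. Section~\ref{sec:negative} states and proves the main theorem, Section~\ref{sec:minority} applies it to minority communities, and Section~\ref{sec:compare} treats equal degrees and two related matrices. Three technical estimates are proved in the appendices.

\section{The Bethe Hessian in the stochastic block model}\label{sec:model}
Fix $q\ge1$, a positive probability vector $\pi$, and a nonzero symmetric $q\times q$ matrix $C$ that is nonnegative and irreducible. Node $i$ has a label $\sigma_i$, and community $a$ has $\pi_an+O(n^{2/3})$ nodes. This includes labels drawn independently from $\pi$. In the network $G$, each pair $\{i,j\}$ is joined independently with probability $C_{\sigma_i\sigma_j}/n$. The signal matrix $\bm Q=\mathrm{diag}(\pi)C$ has the same eigenvalues $\lambda_1\ge\dots\ge\lambda_q$ as the symmetric matrix $\tilde Q_{ab}=\sqrt{\pi_a}\,C_{ab}\sqrt{\pi_b}$. Community $a$ has expected degree $d_a=\sum_bC_{ab}\pi_b$. The average $d=\sum_a\pi_ad_a$ is a Rayleigh quotient of $\tilde Q$, so $d\le\lambda_1$, with equality only if all $d_a$ coincide.

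Let $A$ be the adjacency matrix and $D$ the diagonal matrix of degrees. The Bethe Hessian is $\BH_\eta=(\eta^2-1)I+D-\eta A$. We put $z=1/\eta$ and work with
\begin{equation}
H=z^2\,\BH_\eta=(1-z^2)I+z^2D-zA\enspace .
\end{equation}
Throughout, $\eta$ is fixed and satisfies
\begin{equation}\label{eq:assume}
|\eta|>1,\qquad \eta^2\ne\lambda_1\enspace .
\end{equation}
Constants may depend on $\pi$, $C$ and $\eta$. We write w.h.p.\ for ``with probability tending to one as $n\to\infty$.''

The neighborhood of a random node converges to a labelled tree $T$. Its root has label $\sigma\sim\pi$, and each node with label $a$ has a Poisson number of children with label $b$, with mean $C_{ab}\pi_b$. We write $\EE_a$ for expectation given $\sigma=a$, $T_v$ for the subtree of a node $v$, and $\sum_c$ for a sum over the children of the root. If $T'$ is an independent copy with root label $\sigma'$, and $T\vee T'$ denotes $T$ with $T'$ attached below its root, the Mecke formula for Poisson processes reads
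\begin{equation}\label{eq:mecke}
\EE\sum_c\Psi(T,T_c)=\EE\big[C_{\sigma\sigma'}\Psi(T\vee T',T')\big]\enspace .
\end{equation}

For an energy $E\le0$, define $\gamma^{(0)}=0$ and
\begin{equation}\label{eq:rec}
\gamma^{(r+1)}(T)=\Big[1-E+z^2\sum_c\big(1-\gamma^{(r)}(T_c)\big)\Big]^{-1}\enspace .
\end{equation}
These numbers increase with $r$ to a limit $\gamma=\gamma_E(T)\in(0,1]$, which solves the same recursion and is nondecreasing in $E$. At $E=0$, the quantity $m=1-\gamma_0$ satisfies
\begin{equation}\label{eq:m}
m(T)=z^2\gamma_0(T)\sum_cm(T_c)\enspace .
\end{equation}
It vanishes almost surely if $\eta^2>\lambda_1$, and $\EE_am>0$ for every $a$ if $\eta^2<\lambda_1$ (Appendix~\ref{app:tree}).

\section{Negative eigenvalues of the Bethe Hessian}\label{sec:negative}

\subsection{The transfer operator}
Let $I_0(2\sqrt x)=\sum_{k\ge0}x^k/(k!)^2$ be the modified Bessel function, and put
\begin{equation}\label{eq:w}
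w_a(u)=\EE_a\exp\big[-u(z^2+1/\gamma_E)\big],\qquad u>0\enspace .
\end{equation}
The transfer operator $\cT_E$ acts on $L^2(\{1,\dots,q\}\times(0,\infty))$ by
\begin{equation}\label{eq:T}
(\cT_Ey)_a(s)=z\sum_b\tilde Q_{ab}\int_0^\infty\sqrt{w_a(s)}\;I_0(2z\sqrt{su})\,\sqrt{w_b(u)}\;y_b(u)\,du\enspace .
\end{equation}
Since $w_a(u)\le e^{-u(1+z^2-E)}$ and $I_0(2z\sqrt{su})\le e^{|z|(s+u)}$, it is self-adjoint and Hilbert-Schmidt.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:assume}, and suppose that $1$ is not an eigenvalue of $\cT_0$. Let $K$ be the number of eigenvalues of $\cT_0$ above $1$. There are exactly $K$ energies $E_1\le\dots\le E_K<0$ at which $\cT_E$ has the eigenvalue $1$, counted with multiplicity. For every $\epsilon>0$, w.h.p.\ the $K$ smallest eigenvalues of $H$ are within $\epsilon$ of $E_1,\dots,E_K$, and all other eigenvalues exceed $n^{-\epsilon}$. In particular, $\BH_\eta$ has w.h.p.\ exactly $K$ negative eigenvalues.
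\end{theorem}

The eigenvectors are described in Proposition~\ref{prop:local} below. Because of the margin $n^{-\epsilon}$, the count is unchanged if $\eta$ is replaced by an estimate with polynomially small error, such as the square root of the observed average degree when $\eta=\sqrt d$.

The statement about the energies is elementary. The operator $\cT_E$ depends continuously on $E$ (Lemma~\ref{lem:tree} below) and tends to zero as $E\to-\infty$. For $E<E'$ we have $\cT_E=Y\cT_{E'}Y$, where $Y$ multiplies by a function with values strictly between $0$ and $1$. By the min-max principle, each positive eigenvalue is strictly increasing in $E$. Thus each eigenvalue of $\cT_0$ above $1$ crosses $1$ exactly once.

\subsection{Eigenvectors on the tree}
Define an operator on $L^2(T)$, the square-integrable functions of the labelled tree, by
\begin{equation}
(\sB_Eh)(T)=z\,\gamma_E(T)\sum_ch(T_c)\enspace .
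\end{equation}
We will see that its fixed points give the eigenvectors of $H$. We drop the subscript $E$ when it is clear.

Short cycles in the network will force us to allow values of $\gamma$ above one. Put
\[
g_*=\frac{2}{(1-z^2)(1-|z|)},\qquad \gamma_*=\frac{g_*}{1+z^2g_*}\in(1,z^{-2})\enspace .
\]
A \emph{marked graph} $\xi$ is a rooted labelled graph with a number $\gamma(\xi)\in[0,\gamma_*]$. A tree $T$ carries the mark $\gamma_E(T)$. Attaching marked graphs below its root gives $T\vee\xi_1\vee\dots\vee\xi_k$, whose mark is defined by
\begin{equation}\label{eq:join}
1/\gamma=\max\Big\{1/\gamma_*,\ 1/\gamma_E(T)+z^2\sum_{i=1}^k\big(1-\gamma(\xi_i)\big)\Big\}\enspace .
\end{equation}
If at most one of the marks exceeds one, the second term is the maximum, in agreement with Eq.~\eqref{eq:rec}. A \emph{test function} is a bounded function $\chi$ of $E\le0$ and $\xi$ that is uniformly Lipschitz in $E$ and in the mark, and that depends on the graph only through a ball of fixed radius around the root. Writing $\sigma(\xi)$ for the root label, set
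\begin{align}
\sB^*\chi(\xi)&=z\,\EE\big[C_{\sigma\sigma(\xi)}\,(\gamma\chi)(T\vee\xi)\big]\enspace ,\notag\\
\sL\chi(\xi)&=z^2\,\EE\big[C_{\sigma\sigma(\xi)}\,(\gamma^2\chi)(T\vee\xi)\big]\enspace ,\label{eq:ops}\\
\sX\chi(\xi,\xi')&=z^2\,\EE\big[C_{\sigma\sigma(\xi)}C_{\sigma\sigma(\xi')}\,(\gamma^2\chi)(T\vee\xi\vee\xi')\big]\enspace .\notag
\end{align}
By Eq.~\eqref{eq:mecke}, $\sB^*$ is the adjoint of $\sB$ on trees, and
\begin{equation}\label{eq:second}
\EE\big[\chi\,(\sB h)^2\big]=\EE\big[h^2\,\sL\chi\big]+\EE\big[h(T)h(T')\,\sX\chi(T,T')\big]\enspace .
\end{equation}
In particular, $\sB$ is bounded.

For a node $v$ at depth $|v|$, let $W_v$ be the product of $|z|\gamma_0(T_u)$ over the strict ancestors $u$ of $v$. Put $S_j=\sum_{|v|=j}W_v^2$. The next lemma, proved in Appendix~\ref{app:tree}, is where $\eta^2\ne\lambda_1$ is used.

\begin{lemma}\label{lem:tree}
There is $c>0$ such that $\EE S_j=O(e^{-cj})$ and $\sup_{E,\xi}\sL^j1(\xi)=O(e^{-cj})$. Moreover, $0\le\gamma_E-\gamma^{(r)}_E\le S_r$, and $\gamma_E$ is Lipschitz in $E$ with constant $\sum_jS_j$.
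\end{lemma}

It follows that $\sB^*$ and $\sL$ map test functions to test functions, and that $\sX\chi$ has the same regularity in both arguments.

To connect $\sB$ with $\cT$, define
\[
\tilde h_b(s)=\EE\big[\one_{\sigma=b}\,h\,e^{z^2s\gamma}\big],\qquad (\sU h)_a(u)=\sqrt{\pi_aw_a(u)}\sum_bC_{ab}\tilde h_b(u)\enspace .
\]
The map $\sU$ is bounded, because $(1+z^2)/2>z^2$. Termwise integration gives
\begin{equation}\label{eq:bessel}
\gamma e^{z^2s\gamma}=\int_0^\infty I_0(2z\sqrt{su})\,e^{-u/\gamma}\,du\enspace .
\end{equation}
Apply this to the mark of $T\vee T'$, whose inverse is $1/\gamma(T)+z^2-z^2\gamma(T')$. By Eq.~\eqref{eq:mecke},
\begin{equation}\label{eq:intertwine}
(\widetilde{\sB h})_a(s)=z\sqrt{\pi_a}\int_0^\infty I_0(2z\sqrt{su})\sqrt{w_a(u)}\,(\sU h)_a(u)\,du,
\qquad\text{hence}\qquad \sU\sB=\cT\sU\enspace .
\end{equation}

\begin{lemma}\label{lem:kernel}
For $E\le0$, the map $\sU$ is injective from $\ker(1-\sB_E)$ to $\ker(1-\cT_E)$. For $E<0$ it is bijective.
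\end{lemma}

\begin{proof}
Iterating Eq.~\eqref{eq:second} gives
\begin{equation}\label{eq:iterate}
\|\sB^jh\|^2=\EE\big[h^2\sL^j1\big]+\sum_{k<j}\EE\big[(\sB^{j-1-k}h)(T)\,(\sB^{j-1-k}h)(T')\,\sX\sL^k1(T,T')\big]\enspace .
\end{equation}
Suppose that $h=\sB h$ and $\sU h=0$. Then $\tilde h=0$ by Eq.~\eqref{eq:intertwine}, so $h$ is orthogonal to all functions of $(\sigma,\gamma)$. The kernels $\sX\sL^k1$ depend only on root labels and marks, so the sum in Eq.~\eqref{eq:iterate} vanishes. Lemma~\ref{lem:tree} now gives $h=0$.

The kernels are bounded, so that sum is a compact quadratic form. Hence $\sB^j$ has essential norm less than one for large $j$, and $1-\sB$ is Fredholm of index zero. It remains to embed $\ker(1-\cT_E)$ in $\ker(1-\sB_E^*)$ when $E<0$. The adjoint $\sU^*$ maps the first space into the second, and
\[
(\sU^*y)(T)=\int_0^\infty e^{z^2u\gamma(T)}\sum_aC_{a\sigma}\sqrt{\pi_aw_a(u)}\,y_a(u)\,du\enspace .
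\]
For each root label this is analytic in $\gamma$ on a neighborhood of $[0,1]$. For $E<0$, stars give infinitely many values of $\gamma_E$, each with positive probability. Thus $\sU^*y=0$ forces the sum over $a$ to vanish for every root label. Then $\cT y=0$, so $y=0$.
\end{proof}

Let $\omega=(1-z^2\gamma)^{-1}$. For $h\in\ker(1-\sB_E)$, put $F=\omega h$, and write $F(v)$ for its value on the whole tree re-rooted at $v$. Take a child $c$ of the root $o$. Let $(\gamma_c,h_c)$ and $(\gamma',h')$ be the values on the components of $c$ and of $o$ after the edge between them is cut. The recursions for $\gamma$ and $h$ give
\[
F(o)=\frac{h'+z\gamma'h_c}{1-z^2\gamma'\gamma_c},\qquad F(c)=\frac{h_c+z\gamma_ch'}{1-z^2\gamma'\gamma_c}=h_c+z\gamma_cF(o)\enspace .
\]
Sum the last identity over $c$ and use $z\sum_ch_c=(1/\gamma-z^2)F(o)$. With $D_v$ denoting the degree of $v$, we obtain
\begin{equation}\label{eq:eigen}
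\cH F:=(1-z^2+z^2D_o)F(o)-z\sum_cF(c)=E\,F(o)\enspace .
\end{equation}

The operator $\cH$ is symmetric by Eq.~\eqref{eq:mecke}. By the Cauchy-Schwarz inequality and Eq.~\eqref{eq:mecke}, it is bounded from the norm
\[
\|F\|_*^2=\EE\Big[F(o)^2\Big((1+D_o)^2+\sum_cD_c\Big)\Big]
\]
to $L^2(T)$. This norm is finite for $F=\omega h$, as one sees by applying $|h|\le\sum_c|h_c|$ twice. The spaces $\omega\ker(1-\sB_E)$ for different $E\le0$ are therefore orthogonal. Let $F_1,\dots,F_{K'}$ be the union of orthonormal bases of these spaces, with energies $E_k\le0$. By Lemma~\ref{lem:kernel}, $K'$ is finite. Under the hypothesis of Theorem~\ref{thm:main}, $K'=K$ and the $E_k$ are the energies named there.

Approximate each $F_k$ in $\|\cdot\|_*$ by a function that depends on a ball of radius at least two and vanishes on all but finitely many balls. Evaluate it at every node of $G$ and divide by $\sqrt n$. If the approximation improves slowly enough with $n$, local convergence of $G$ to $T$ gives vectors $\bF_k\in\mathbb R^n$ with
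\begin{equation}\label{eq:quasi}
\langle\bF_k,\bF_l\rangle\to\delta_{kl},\qquad \|(H-E_k)\bF_k\|\to0
\end{equation}
in probability. Let $\Pi$ be the orthogonal projection onto their span. From now on, $\varphi$ ranges over an orthonormal eigenbasis of $H$, with eigenvalues $E_\varphi$.

\begin{proposition}\label{prop:local}
Assume \eqref{eq:assume}. For every $\epsilon>0$,
\[
\sum_{\varphi:\,E_\varphi\le n^{-\epsilon}}\|\varphi-\Pi\varphi\|^2\to0\quad\text{in probability}\enspace .
\]
\end{proposition}

Equation~\eqref{eq:quasi} supplies the $K$ eigenvalues in Theorem~\ref{thm:main}. The proposition shows that w.h.p.\ at most $K$ eigenvalues lie at or below $n^{-\epsilon}$. It therefore implies the theorem, and the rest of this section proves it.

\subsection{Adding one node}
Let $R=\lfloor\alpha\log n\rfloor$ for a small constant $\alpha$. A node $x$ is \emph{regular} if the ball of radius $R+1$ around it contains at most one cycle. For such a node, let $H_x$ be the principal submatrix of $H$ on the ball of radius $R$. Define
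\[
g_x(E)=(H_x-E)^{-1}e_x,\qquad g_{xx}=\langle e_x,g_x\rangle,\qquad \gamma_x(E)=\frac{g_{xx}}{1+z^2g_{xx}}\enspace ,
\]
where $g_x$ is extended by zero outside the ball. For other nodes put $\gamma_x=0$. If the ball of radius $R+1$ is a tree, then $\gamma_x$ is its value of $\gamma^{(R+1)}$. We write $\gamma_x^{(r)}$ for the value of $\gamma^{(r)}$ on the ball of radius $r$, or zero if that ball is not a tree. An overline denotes an average over nodes. The following estimates are proved in Appendix~\ref{app:graph}.

\begin{lemma}\label{lem:graph}
There are $\alpha,\beta>0$ with the following property. For every small $\epsilon>0$, put $\delta=n^{-3\epsilon}$. There is a set of \emph{typical} networks, of probability $1-O(n^{-10})$, on which the following hold uniformly.
\begin{enumerate}
\item[(i)] All degrees are at most $\log^3n$, and all balls of radius $3R$ have at most $n^{1/100}$ nodes.
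\item[(ii)] For each fixed $r$, the empirical distribution of labelled balls of radius $r$ converges to that of $T$, and $\overline{\sup_{E\le0}|\gamma_x-\gamma_x^{(r)}|}\le\EE S_r+o(1)$.
\item[(iii)] For regular $x$ and $E\le\delta$, we have $\|(H_x-E)^{-1}\|\le n^\epsilon$ and $\|(H-E)g_x-e_x\|\le n^{-\beta}$. For $E\le0$, we have $\gamma_x\in[0,\gamma_*]$. The same holds with $R-1$ in place of $R$.
\item[(iv)] For regular $x$, $\|\one_{H\le\delta}\,e_x\|\le n^{-\beta}$.
\end{enumerate}
In addition, a given ball of radius $3R$ contains two or more cycles with probability $O(n^{-3/2})$.
\end{lemma}

Fix a small $\epsilon<\beta/20$, and put
\[
\nu=n^{4\epsilon},\qquad f(E)=\min(1,e^{-\nu E})\enspace .
\]
For each eigenvector $\varphi$, evaluate all marks and test functions at the energy $\min(E_\varphi,0)$. Let $\xi_x$ be $G$ rooted at $x$ with mark $\gamma_x$, and let
\[
h(x)=h_\varphi(x)=\sqrt n\,(1-z^2\gamma_x)\,\varphi(x)\enspace .
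\]
On atypical networks we truncate the marks to $[0,\gamma_*]$. We have $\overline{h^2\omega^2}=1$ and $\overline{h^2}\le1$. For a quantity $Y_\varphi$ attached to each eigenvector, write
\[
\wsum{Y}=\EE\sum_\varphi f(E_\varphi)^2\,Y_\varphi,\qquad N=\wsum{1}\enspace .
\]
Thus $N$ is a smoothed count of the negative eigenvalues. We do not yet know that it is bounded.

\begin{lemma}\label{lem:cavity}
For every test function $\chi$,
\begin{align}
\wsum{\big(\overline{h\,(\chi-\sB^*\chi)}\big)^2}&=o(N+1)\enspace ,\label{eq:cav1}\\
\wsum{\overline{h^2\chi}}&=\wsum{\overline{h^2\,\sL\chi}}+\wsum{n^{-2}\textstyle\sum_{i,i'}h(i)h(i')\,\sX\chi(\xi_i,\xi_{i'})}+o(N+1)\enspace .\label{eq:cav2}
\end{align}
\end{lemma}

\begin{proof}
Choose independent uniform nodes $j,j'$. Add a node $o$ with label $\sigma_j$, and join it to each node $i$ with probability $C_{\sigma_j\sigma_i}/n$. Let $\partial$ be its set of neighbors. A superscript $+$ refers to the enlarged network, in which $o$ and $j$ are exchangeable. Lemma~\ref{lem:graph} applies to $G^+$ as well. We have $H^+=H_0+V$, where $H_0=H\oplus(1-z^2)$ and
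\[
V=\sum_{i\in\partial}\big(z^2e_oe_o^{\rm T}+z^2e_ie_i^{\rm T}-ze_oe_i^{\rm T}-ze_ie_o^{\rm T}\big)\enspace .
\]
Let $U=\partial\cup\{o,j,j'\}$, and put
\[
\varrho=n^{-10}+\max_{x\in U\setminus\{o\}}\|f(H)e_x\|,\qquad \varrho^+=n^{-10}+\max_{x\in U}\|f(H^+)e_x\|\enspace .
\]
Each node belongs to $U$ with probability $O(1/n)$, independently of $G$. Hence $\EE[n\varrho^2]=O(N+1)$. Let $\mathcal A$ be the event that $G$ and $G^+$ are typical and that the balls of radius $R+2$ around $o,j,j'$ in $G^+$ have at most one cycle each. It fails with probability $O(n^{-3/2})$.

\emph{Step 1: a perturbation formula.} Work on $\mathcal A$. Let $\Phi$ be a Lipschitz function with $|\Phi|=O(f)$ and $|\Phi'|=O(\nu f)$. Put $\Phi[E,\lambda]=(\Phi(\lambda)-\Phi(E))/(\lambda-E)$, with $\Phi[E,E]=0$. If $H_0\varphi=E\varphi$, then $\varphi^{\rm T}(H^+-E)=\varphi^{\rm T}V$, so
\begin{equation}\label{eq:divided}
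\langle\varphi,\Phi(H^+)e_y\rangle=\Phi(E)\varphi(y)+\langle V\varphi,\Phi[E,H^+]e_y\rangle\enspace .
\end{equation}
Let $r_E(\lambda)=\one_{\lambda>E+1/\nu}/(\lambda-E)$. Treating the cases $\lambda>E+1/\nu$ and $\lambda\le E+1/\nu$ separately gives
\[
\Phi[E,\lambda]=-\Phi(E)\,r_E(\lambda)+O(\nu f(\lambda))\enspace .
\]
We estimate the $(x,y)$ entry of both terms at $H^+$, for $x,y\in U$.

The function $f$ is smaller than any power of $n$ on $[\delta/2,\infty)$. By (iv), therefore, $\langle e_x,f(H^+)e_x\rangle=O(n^{-\beta}\varrho^+)$. By the Cauchy-Schwarz inequality, the remainder term has entry $O(\nu n^{-\beta}\varrho^+)$.

The first term is negligible if $E>\delta/2$. If $E\le\delta/2$, apply $r_E(H^+)$ to the second estimate in (iii). This gives
\[
r_E(H^+)e_y=g_y^+(E)-\one_{H^+\le E+1/\nu}\,g_y^+(E)+O(\nu n^{-\beta})\enspace .
\]
By (iii) and (iv), the $x$ entry of the middle vector is $O(n^{\epsilon-\beta})$. So the first term has entry $-\Phi(E)\langle e_x,g_y^+(E)\rangle+O(\nu n^{-\beta}f(E))$.

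Now sum Eq.~\eqref{eq:divided} over an eigenbasis of $H_0$. The matrix $V$ is supported on $U$, and its size and entries are at most powers of $\log n$. For $x\in U\setminus\{o\}$ we have $\sum_\varphi\varphi(x)^2=1$ and $\sum_\varphi f(E_\varphi)^2\varphi(x)^2\le\varrho^2$, and the extra eigenvector $e_o$ has eigenvalue $1-z^2>\delta$. For $y\in U$ we obtain
\begin{equation}\label{eq:perturb}
\Phi(H^+)e_y=\sum_{\varphi:\,E_\varphi\le\delta/2}\Phi(E_\varphi)\,\big\langle\varphi,\ e_y-Vg_y^+(E_\varphi)\big\rangle\,\varphi+O\big(n^{5\epsilon-\beta}(\varrho+\varrho^+)\big)\enspace .
\end{equation}
Take $\Phi=f$ and use $\|g_y^+\|\le n^\epsilon$. The term with $\varrho^+$ can be absorbed on the left, which gives
\begin{equation}\label{eq:crude}
\varrho^+\le n^{2\epsilon}\varrho\enspace .
\end{equation}
The error in Eq.~\eqref{eq:perturb} is thus $O(n^{7\epsilon-\beta}\varrho)$.

\emph{Step 2: the recursion.} Define vectors
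\[
p_x(\chi)=\sum_\varphi f(E_\varphi)\,h_\varphi(x)\,\chi(\xi_x)\,\varphi\enspace ,
\]
and define $p_x^+(\chi)$ in the same way on $G^+$. The latter equals $\sqrt n\,\Phi(H^+)e_x$ with $\Phi=f\cdot(1-z^2\gamma_x^+)\chi(\xi_x^+)$. This $\Phi$ is admissible in Step~1, because $|\partial_E\gamma_x^+|\le\|g_x^+\|^2\le\nu$. Let $\xi_o$ be obtained by attaching the $\xi_i$, $i\in\partial$, to a single node with label $\sigma_j$, as in Eq.~\eqref{eq:join}. Put
\[
\tilde p_o(\chi)=\sum_\varphi f(E_\varphi)\;z\,(\gamma\chi)(\xi_o)\sum_{i\in\partial}h_\varphi(i)\;\varphi\enspace .
\]
We claim that
\begin{equation}\label{eq:L2}
\EE\|p_o^+(\chi)-\tilde p_o(\chi)\|^2+\EE\|p_j^+(\chi)-p_j(\chi)\|^2+\EE\|p_{j'}^+(\chi)-p_{j'}(\chi)\|^2=o(N+1)\enspace .
\end{equation}

Suppose first that $\mathcal A$ holds and that $j$, $j'$ and the nodes of $\partial$ are at mutual distances greater than $3R$ in $G$. Then $Vg_j^+=0$, and the function $\Phi$ for $j$ is the same in both networks. Equation~\eqref{eq:perturb} gives $p_j^+=p_j+O(n^{1/2+7\epsilon-\beta}\varrho)$, and likewise for $j'$.

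For the node $o$, let $\gamma_i'$ be the mark of $i\in\partial$ in $G$ computed with radius $R-1$. It differs from $\gamma_i$ by $O(n^{\epsilon-\beta})$, by (iii). Removing $o$ splits its ball into the balls of its neighbors. The Schur complement formula gives, for $E\le0$,
\[
\langle e_i,g_o^+\rangle=z\gamma_i'\,g_{oo}^+,\qquad
1/\gamma_o^+=1-E+z^2\sum_{i\in\partial}(1-\gamma_i'),\qquad
(1-z^2\gamma_o^+)\,g_{oo}^+=\gamma_o^+\enspace .
\]
Consequently,
\[
(1-z^2\gamma_o^+)\,\langle\varphi,e_o-Vg_o^+\rangle=z\gamma_o^+\sum_{i\in\partial}(1-z^2\gamma_i')\,\varphi(i)\enspace .
\]
At most one $\gamma_i$ exceeds one, since the ball of $o$ has at most one cycle. For $0<E\le\delta/2$, replacing $g_o^+(E)$ by $g_o^+(0)$ costs $O(\delta n^{2\epsilon})=O(n^{-\epsilon})$. Equation~\eqref{eq:perturb} therefore gives $p_o^+=\tilde p_o+O(n^{1/2-\epsilon/2}\varrho)$. These errors have mean square $o(N+1)$.

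Next suppose that $\mathcal A$ holds but two of the chosen nodes are within distance $3R$. By Eq.~\eqref{eq:crude}, all vectors in Eq.~\eqref{eq:L2} have norm $O(n^{1/2+2\epsilon}\varrho)$. Given a typical $G$ and any one of the chosen nodes, this case has probability $O(n^{-1/2})$ by (i). It contributes $O(n^{4\epsilon-1/2}(N+1))$. Finally, outside $\mathcal A$ all the vectors have norm $O(\sqrt n\,(1+|\partial|))$, which contributes $o(1)$. This proves Eq.~\eqref{eq:L2}.

\emph{Step 3: exchangeability.} Swap $o$ and $j$. For test functions $\chi,\chi'$, this gives
\begin{align*}
\EE\langle p_o^+(\chi),p_o^+(1)\rangle&=\EE\langle p_j^+(\chi),p_j^+(1)\rangle\enspace ,\\
\EE\langle p_o^+(\chi),p_{j'}^+(\chi')\rangle&=\EE\langle p_j^+(\chi),p_{j'}^+(\chi')\rangle+o(N+1)\enspace ,
\end{align*}
where the error comes from the event $j=j'$. The vectors $\tilde p_o$, $p_j$ and $p_{j'}$ have mean square norm $O(N+1)$. By Eq.~\eqref{eq:L2}, we may substitute them for $p_o^+$, $p_j^+$ and $p_{j'}^+$.

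Now average over $j$, $j'$ and $\partial$ with a typical $G$ fixed. Condition on one or two specified nodes belonging to $\partial$. By (ii) and Lemma~\ref{lem:tree}, the other neighbors of $o$ and their marks are asymptotically distributed as the children of the root of $T$. The resulting averages are therefore those of Eq.~\eqref{eq:ops}, up to an error $o(1)$ that is uniform in the specified nodes and in $E$. The first identity becomes Eq.~\eqref{eq:cav2}. The second becomes
\[
\wsum{\overline{h\,\sB^*\chi}\cdot\overline{h\chi'}}=\wsum{\overline{h\chi}\cdot\overline{h\chi'}}+o(N+1)\enspace .
\]
Taking $\chi'=\chi-\sB^*\chi$ gives Eq.~\eqref{eq:cav1}.
\end{proof}

\subsection{Counting the eigenvalues}
\begin{proof}[Proof of Proposition~\ref{prop:local}]
Start from $\chi=\omega^2$ and apply Eq.~\eqref{eq:cav2} a fixed number $\ell$ of times. Lemma~\ref{lem:tree} gives
\begin{equation}\label{eq:N}
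N\le\wsum{\cQ}+O(e^{-c\ell})N+o(N+1),\qquad
\cQ=\frac1{n^2}\sum_{i,i'}h(i)h(i')\sum_{k<\ell}\sX\sL^k\omega^2(\xi_i,\xi_{i'})\enspace .
\end{equation}
Let $\chi_1,\chi_2,\dots$ list the indicators that the ball of a given radius is a given finite labelled tree. We claim that for every $\epsilon'>0$ there is $J$ such that, for all $n\ge J$, all typical networks and all eigenvectors,
\begin{equation}\label{eq:claim}
\cQ\le\sum_{k\le K'}\langle\varphi,\bF_k\rangle^2+\epsilon'+J\sum_{l\le J}\big(\overline{h\,(\chi_l-\sB^*\chi_l)}\big)^2\enspace .
\end{equation}

If not, take counterexamples with $J\to\infty$. Along a subsequence, the energies $\min(E_\varphi,0)$ converge to some $E\in[-\infty,0]$. If $E=-\infty$, the kernels in $\cQ$ tend to zero uniformly, a contradiction. So $E$ is finite. Since $\overline{h^2}\le1$, (ii) lets us pass to a further subsequence along which
\[
\overline{h\chi_l}\to\EE[h_\infty\chi_l]\quad\text{for every }l\enspace ,
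\]
for some $h_\infty\in L^2(T)$. By (ii) and Lemma~\ref{lem:tree}, every test function is approximated in mean square by a finite combination of the $\chi_l$, both in the networks and on the tree. The convergence thus extends to all test functions, to the kernels in $\cQ$, and to the inner products with the $\bF_k$.

As $\cQ$ is bounded and $J\to\infty$, each square in the last term of Eq.~\eqref{eq:claim} tends to zero. Hence $h_\infty=\sB_Eh_\infty$, and $\omega h_\infty$ lies in the span of the $F_k$. Iterating Eq.~\eqref{eq:second} gives
\[
\lim\cQ=\EE\big[\omega^2h_\infty^2\big]-\EE\big[h_\infty^2\,\sL^\ell\omega^2\big]
\le\sum_k\big(\EE[\omega h_\infty F_k]\big)^2=\lim\sum_k\langle\varphi,\bF_k\rangle^2\enspace .
\]
This contradicts the choice of counterexamples and proves Eq.~\eqref{eq:claim}.

On typical networks the $\bF_k$ are asymptotically orthonormal, so the first term of Eq.~\eqref{eq:claim} is $\|\Pi\varphi\|^2+o(1)$. Atypical networks contribute $o(1)$ to every average. Combining Eqs.~\eqref{eq:cav1}, \eqref{eq:N} and \eqref{eq:claim},
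\[
N\le\wsum{\|\Pi\varphi\|^2}+\big(\epsilon'+O(e^{-c\ell})\big)N+o(N+1)\enspace .
\]
The first term on the right is at most $\operatorname{tr}\Pi\le K'$, so $N$ is bounded. Letting $\epsilon'\to0$ and $\ell\to\infty$ gives $\wsum{\|\varphi-\Pi\varphi\|^2}\to0$. Finally, $f\ge1/e$ on $(-\infty,n^{-4\epsilon}]$, and $\epsilon$ is arbitrarily small.
\end{proof}

\section{Phase transition thresholds for minority communities}\label{sec:minority}
We now specialize to the main model of Ref.~\cite{lipeel}. There are $q_s\ge1$ minority communities of proportion $\pi_s$ each, and $q_b\ge1$ majority communities of proportion $\pi_b>\pi_s$ each. The matrix $C$ has diagonal entries $\cin$ and off-diagonal entries $\cout$, with $\cin>\cout>0$. For a class $t\in\{s,b\}$, put
\[
\lambda_t=(\cin-\cout)\pi_t,\qquad d_t=\cout+\lambda_t\enspace .
\]
Here $d_t$ is the expected degree, and $\lambda_t$ is the signal eigenvalue for contrasts within the class. In the notation of Ref.~\cite{lipeel} with $q_s,q_b\ge2$, these are $\lambda_b=\lambda_2$ and $\lambda_s=\lambda_4$.

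For a weight $w$, let $\cK[w]$ be the operator on $L^2(0,\infty)$ with kernel $\sqrt{w(s)}\,I_0(2z\sqrt{su})\sqrt{w(u)}$. It is positive semidefinite, by the series for $I_0$. The weights in Eq.~\eqref{eq:w} depend only on the class. The transfer operator therefore splits into $q_s-1$ copies of $z\lambda_s\cK[w_s]$, $q_b-1$ copies of $z\lambda_b\cK[w_b]$, and a block on the functions that are constant within each class. The last block governs the contrast between the minority and the majority. Let $\kappa_t$ be the largest eigenvalue of $\cK[w_t]$ at $E=0$.

Let $P_-$ be the projection onto the eigenvectors of $\BH_\eta$ with nonpositive eigenvalues. For two communities in class $t$, let $\mathbf x$ be the difference of their indicator vectors, scaled to unit length. We say that the Bethe Hessian \emph{separates} the class if $\|P_-\mathbf x\|$ is w.h.p.\ bounded away from zero.

\begin{theorem}\label{thm:minority}
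Let $\eta>1$ with $\eta^2\ne\lambda_1$, and let $q_t\ge2$. If $\lambda_t\kappa_t>\eta$, the Bethe Hessian separates class $t$. If $\lambda_t\kappa_t<\eta$, then $\|P_-\mathbf x\|\to0$ in probability. Moreover, $\kappa_s=\kappa_b=1$ when $\eta^2>\lambda_1$, while for $\eta^2<\lambda_1$,
\begin{equation}\label{eq:kappa}
\kappa_b\le\frac{\eta^2}{\lambda_1}\le\kappa_s,\qquad \kappa_t\ge\frac{\eta^2}{\eta^2+1+d_t}\enspace .
\end{equation}
\end{theorem}

\begin{proof}
Permuting the labels of class $t$ throughout the tree commutes with $\sB$ and $\sU$. Suppose that $z\lambda_t\kappa_t<1$. Then for every $E\le0$, all elements of $\ker(1-\cT_E)$ are invariant under these permutations. By Lemma~\ref{lem:kernel}, so is every $F_k$. Hence $\Pi\mathbf x\to0$, and Proposition~\ref{prop:local} gives $P_-\mathbf x\to0$.

Suppose that $z\lambda_t\kappa_t>1$. At some $E<0$, the top eigenvalue of $z\lambda_t\cK[w_t]$ equals one, with a positive eigenfunction $y$. Place $y$ and $-y$ on the two communities that define $\mathbf x$, and let $h$ be the preimage of this function under $\sU$. By Eq.~\eqref{eq:intertwine}, $\tilde h_a$ is positive for the first community and negative for the second. The same is true of
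\[
\EE[\one_{\sigma=a}\,\omega h]=\int_0^\infty e^{-s}\tilde h_a(s)\,ds\enspace .
\]
So $\mathbf x$ has a nonvanishing overlap with a vector that satisfies Eq.~\eqref{eq:quasi} at a negative energy.

If $\eta^2>\lambda_1$, then $\gamma_0=1$ and $w_t(u)=e^{-(1+z^2)u}$. Equation~\eqref{eq:bessel} shows that $\sqrt{w_t(u)}\,e^{z^2u}$ is a positive eigenfunction of $\cK[w_t]$ with eigenvalue one. Thus $\kappa_t=1$.

If $\eta^2<\lambda_1$, then Eq.~\eqref{eq:m} says that $\sB_0m=\eta m$. So $\sU m$ is a positive eigenfunction of the positive kernel $\cT_0$, and
\begin{equation}\label{eq:sumrule}
\|\cT_0\|=\eta\enspace .
\end{equation}
The children of a root in class $t$ consist of a population that does not depend on $t$, together with a Poisson$(\lambda_t)$ number of children with the root's own label. By induction in Eq.~\eqref{eq:rec}, $\gamma$ is stochastically smaller at a majority root. Hence $w_b\le w_s$, and comparing kernels pointwise gives $z\lambda_1\kappa_b\le\eta\le z\lambda_1\kappa_s$. Finally, $I_0\ge1$ gives $\kappa_t\ge\int w_t=\EE_t[(z^2+1/\gamma_0)^{-1}]$. This is at least $(1+z^2+z^2d_t)^{-1}$ by Jensen's inequality.
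\end{proof}

The rule $\lambda_t^2/\lambda_1=1$ is thus the limit of the true threshold as $\eta$ decreases to $\sqrt{\lambda_1}$. At the regularization used in Ref.~\cite{lipeel}, it fails in both directions.

\begin{corollary}\label{cor:minority}
Let $d>1$ and $\eta=\sqrt d$.
\begin{enumerate}
\item[(a)] If $q_b\ge2$, the majority communities are not separated whenever $\lambda_b^2/\lambda_1<\lambda_1/d$. The ratio $\lambda_1/d$ always exceeds one.
\item[(b)] There are models in which the minority communities are separated and $\lambda_s^2/\lambda_1$ is arbitrarily small.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $d<\lambda_1$ because $d_s\ne d_b$, and (a) follows from $\kappa_b\le d/\lambda_1$. For (b), let $L\ge18$ be a multiple of $9$, and take
\[
\cout=1,\quad \cin=1+2L^2,\quad q_b=2,\quad \pi_b=\frac1{2L},\quad q_s=\frac{2L(L-1)}9,\quad \pi_s=\frac9{2L^2}\enspace .
\]
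Then $\lambda_s=9$, $d_s=10$ and $d=11-9/L$, while $\lambda_1\ge L$. By Eq.~\eqref{eq:kappa}, separation holds as soon as $\lambda_s>\eta+(1+d_s)/\eta$. The right-hand side is less than $7$.
\end{proof}

The gap in (a) can be small. Take $q_s=q_b=2$, $\pi_s=1/8$, $\cout=6.35$ and $\cin=14.35$. Then $\lambda_b^2/\lambda_1\approx1.006$ and $\lambda_1/d\approx1.011$, so the majority is not separated although it is above the Kesten-Stigum bound. A discrepancy of this size would be hard to see in simulations. The example in (b) has two large communities and many small ones. There the large communities inflate $\lambda_1$, but the sufficient condition for the small ones involves only $\eta$, their own signal and their own degree.

\section{Comparison with other spectral methods}\label{sec:compare}

\subsection{Equal expected degrees}
Return to a general SBM, and suppose that all $d_a$ equal $d$. The unlabelled tree is then independent of the root label. All weights coincide with a single function $w$, and $\cT_0=z\tilde Q\otimes\cK[w]$. The following lemma is proved in Appendix~\ref{app:equal}.

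\begin{lemma}\label{lem:equal}
If $\eta^2>d$, the eigenvalues of $\cK[w]$ are $1,z^2,z^4,\dots$. If $1<\eta^2<d$, the largest eigenvalue is $\eta^2/d$ and is simple, and all others are at most $1/d$.
\end{lemma}

In both cases, since $|\lambda_r|\le d$, only the largest eigenvalue of $\cK[w]$ can produce an eigenvalue of $\cT_0$ that reaches one. Theorem~\ref{thm:main} takes the following form.

\begin{theorem}\label{thm:equal}
Suppose that all expected degrees equal $d$. Let $\eta>1$ with $\eta^2\ne d$, and suppose that no $\lambda_r$ equals $\max(\eta,d/\eta)$. Then w.h.p.\ the number of negative eigenvalues of $\BH_\eta$ is
\begin{equation}
\#\{r:\ \lambda_r>\max(\eta,d/\eta)\}\enspace .
\end{equation}
The same statement holds for $\BH_{-\eta}$ with every $\lambda_r$ replaced by $-\lambda_r$.
\end{theorem}

\subsection{The non-backtracking matrix}
For a network with edge set $\mathcal E$ and non-backtracking matrix $B$, the Ihara-Bass formula states that $\det(\eta I-B)=(\eta^2-1)^{|\mathcal E|-n}\det\BH_\eta$.

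\begin{corollary}\label{cor:nb}
Suppose that all expected degrees equal $d$, and let $\lambda_r$ be an eigenvalue of multiplicity $k$ with $\sqrt d<|\lambda_r|<d$. For every $\epsilon>0$, w.h.p.\ $B$ has at least $k$ real eigenvalues within $\epsilon$ of $d/\lambda_r$, counted with algebraic multiplicity.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:equal} at two values of $\eta$ close to $d/\lambda_r$, one on each side. The counts differ by $k$. The eigenvalues of $\BH_\eta$ can be labelled so that they are analytic in $\eta$, and at least $k$ of them vanish between the two values.
\end{proof}

\subsection{The regularized Laplacian}
Regularized spectral clustering~\cite{qinrohe} uses the matrix $L_\tau=(D+\tau I)^{-1/2}A(D+\tau I)^{-1/2}$. Le et al.~\cite{llv} bounded its fluctuations at bounded degree up to constant factors. Its relation to the Bethe Hessian, used in Ref.~\cite{dct2}, lets us count its outliers exactly.

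\begin{corollary}\label{cor:laplace}
Let $\tau>0$, and suppose that $\eta=\sqrt{1+\tau}$ satisfies the hypotheses of Theorem~\ref{thm:main}. Then the $(K+1)$th largest eigenvalue of $L_\tau$ converges in probability to $1/\sqrt{1+\tau}$, and w.h.p.\ the $K$ largest exceed this value by a positive constant.
\end{corollary}

\begin{proof}
The matrices $\BH_\eta$ and $I-\eta L_\tau$ are congruent, so w.h.p.\ exactly $K$ eigenvalues exceed $1/\eta$. On the span of the $\bF_k$, the quadratic form of $D+\tau I$ is bounded and that of $\BH_\eta$ is uniformly negative. So $\theta(D+\tau I)-A$ is negative definite there for some constant $\theta>1/\eta$. Finally, for each fixed $k$, a number of components that is linear in $n$ are stars with $k$ leaves. Each contributes the eigenvalue $\sqrt{k/[(k+\tau)(1+\tau)]}$, which tends to $1/\eta$ as $k\to\infty$.
\end{proof}

For equal degrees, a positive $\lambda_r$ thus gives an outlier when $\lambda_r^2>\max\{1+\tau,\ d^2/(1+\tau)\}$, and none when the reverse strict inequality holds. For every $\tau\ne d-1$, this threshold lies strictly above the Kesten-Stigum bound.

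\section{Conclusion}
In a sparse SBM, and away from the bulk radius and the transition points, the negative spectrum of the Bethe Hessian is determined by a tree recursion and one integral operator. Outside the non-backtracking bulk the recursion is trivial at zero energy, and the signal matrix alone decides what is visible. Inside the bulk, a contrast within a class of interchangeable communities is damped by a factor that depends on the neighborhoods of that class. This is why low-degree minority communities can be separated far below the ratio $\lambda_r^2/\lambda_1=1$, while the majority communities are missed slightly above it.

Our results concern a fixed number of communities of linear size, and they describe eigenvalues and eigenvectors rather than the subsequent clustering step. We have excluded the value $\eta^2=\lambda_1$, at which the decay in Lemma~\ref{lem:tree} fails. For equal degrees, that value is the subject of Refs.~\cite{stephanzhu,dm1,dm2}. Two natural questions remain: how to choose $\eta$ from the data so as to minimize the threshold of Theorem~\ref{thm:minority}, and how far this best threshold lies from that of belief propagation.

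\begin{thebibliography}{99}
\bibitem{leskovec} J.~Leskovec, K.~J.~Lang, A.~Dasgupta, and M.~W.~Mahoney, Community structure in large networks: Natural cluster sizes and the absence of large well-defined clusters, Internet Math. \textbf{6}, 29 (2009).
\bibitem{saade} A.~Saade, F.~Krzakala, and L.~Zdeborov\'a, Spectral clustering of graphs with the Bethe Hessian, Adv. Neural Inf. Process. Syst. \textbf{27} (2014).
\bibitem{lipeel} J.~Li and L.~Peel, Detectability of minority communities in networks, arXiv:2604.18565 (2026).
\bibitem{krzakala} F.~Krzakala, C.~Moore, E.~Mossel, J.~Neeman, A.~Sly, L.~Zdeborov\'a, and P.~Zhang, Spectral redemption in clustering sparse networks, Proc. Natl. Acad. Sci. USA \textbf{110}, 20935 (2013).
\bibitem{bass} H.~Bass, The Ihara-Selberg zeta function of a tree lattice, Int. J. Math. \textbf{3}, 717 (1992).
\bibitem{blm} C.~Bordenave, M.~Lelarge, and L.~Massouli\'e, Nonbacktracking spectrum of random graphs: Community detection and nonregular Ramanujan graphs, Ann. Probab. \textbf{46}, 1 (2018).
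\bibitem{stephanmassoulie} L.~Stephan and L.~Massouli\'e, Non-backtracking spectra of weighted inhomogeneous random graphs, Math. Stat. Learn. \textbf{5}, 201 (2022).
\bibitem{stephanzhu} L.~Stephan and Y.~Zhu, Community detection with the Bethe-Hessian, arXiv:2411.02835 (2024).
\bibitem{dm1} D.~Dong and T.~McKenzie, The Bethe-Hessian down to the percolation threshold, arXiv:2608.16672 (2026).
\bibitem{dm2} D.~Dong and T.~McKenzie, Bethe Hessian recovery through the Kesten-Stigum regime, arXiv:2610.41802 (2026).
\bibitem{mrw} S.~Mohanty, P.~Raghavendra, and D.~X.~Wu, Robust recovery for stochastic block models, simplified and generalized, arXiv:2402.13921 (2024).
\bibitem{dct1} L.~Dall'Amico, R.~Couillet, and N.~Tremblay, Revisiting the Bethe-Hessian: Improved community detection in sparse heterogeneous graphs, Adv. Neural Inf. Process. Syst. \textbf{32} (2019).
\bibitem{costezhu} S.~Coste and Y.~Zhu, Eigenvalues of the non-backtracking operator detached from the bulk, Random Matrices Theory Appl. \textbf{10}, 2150028 (2021).
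\bibitem{ata} R.~Abou-Chacra, D.~J.~Thouless, and P.~W.~Anderson, A selfconsistent theory of localization, J. Phys. C \textbf{6}, 1734 (1973).
\bibitem{lyons} R.~Lyons, Random walks and percolation on trees, Ann. Probab. \textbf{18}, 931 (1990).
\bibitem{mirlin} A.~D.~Mirlin and Y.~V.~Fyodorov, Universality of level correlation function of sparse random matrices, J. Phys. A \textbf{24}, 2273 (1991).
\bibitem{kawamoto} T.~Kawamoto and Y.~Kabashima, Limitations in the spectral method for graph partitioning: Detectability threshold and localization of eigenvectors, Phys. Rev. E \textbf{91}, 062803 (2015).
\bibitem{huangyau} J.~Huang and H.-T.~Yau, Spectrum of random $d$-regular graphs up to the edge, Commun. Pure Appl. Math. \textbf{77}, 1635 (2024).
\bibitem{qinrohe} T.~Qin and K.~Rohe, Regularized spectral clustering under the degree-corrected stochastic blockmodel, Adv. Neural Inf. Process. Syst. \textbf{26} (2013).
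\bibitem{llv} C.~M.~Le, E.~Levina, and R.~Vershynin, Concentration and regularization of random graphs, Random Struct. Algorithms \textbf{51}, 538 (2017).
\bibitem{dct2} L.~Dall'Amico, R.~Couillet, and N.~Tremblay, Optimal Laplacian regularization for sparse spectral community detection, in \emph{Proc. IEEE ICASSP} (2020).
\bibitem{mcdiarmid} C.~McDiarmid, Concentration, in \emph{Probabilistic Methods for Algorithmic Discrete Mathematics} (Springer, Berlin, 1998), pp.~195--248.
\end{thebibliography}

\appendix
\section{Decay on the tree}\label{app:tree}
This appendix proves Lemma~\ref{lem:tree} and the statements about $m$ in Section~\ref{sec:model}.

If $z^2\lambda_1<1$, iterating Eq.~\eqref{eq:m} bounds $m$ by $z^{2j}$ times the size of generation $j$. The same quantity bounds $S_j$. Its mean is $O((z^2\lambda_1)^j)$, so $m=0$ and $\EE S_j$ decays exponentially.

If $z^2\lambda_1>1$, we use the flow argument of Lyons~\cite{lyons}. Give the root a parent, and give the edge above each node $v$ the conductance $z^{2|v|}$. By Eq.~\eqref{eq:rec}, $m$ is the effective conductance from that parent to infinity. Weight the labels by the Perron vector of the offspring matrix, and let $Y_v$ be the limit of the weighted generation sizes of $T_v$, normalized by powers of $\lambda_1$. These martingales are bounded in $L^2$ because $\lambda_1>1$, and the limits have positive mean. The numbers $\lambda_1^{-|v|}Y_v$ form a flow with expected energy $O(\sum_j(z^2\lambda_1)^{-j})$, which is finite. Thomson's principle gives $m>0$ whenever the flow is nonzero. Hence $\EE_am>0$ for every $a$.

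Next we bound the effect of a single mark. Fix $E\le0$ and a node $v$ at depth $j\ge1$. Replace its mark by $\gamma'\in[0,\gamma_*]$ and recompute the marks of its ancestors. The product of the ancestors' marks is $1/\det J(\gamma')$, where $J(\gamma')$ is a $j\times j$ tridiagonal matrix along the path. If $e$ is the coordinate vector of the parent of $v$, then
\[
J(\gamma')=J(1)+z^2(1-\gamma')ee^{\rm T},\qquad \langle y,J(1)y\rangle\ge y_0^2+\sum_{i=1}^{j-1}(y_i-zy_{i-1})^2\enspace .
\]
The second inequality gives $\langle e,J(1)^{-1}e\rangle\le1/(1-z^2)$. Therefore
\begin{equation}\label{eq:distort}
\frac{1-z^2\gamma_*}{1-z^2}\le\frac{\det J(\gamma')}{\det J(1)}\le\frac1{1-z^2}\enspace .
\end{equation}

For $z^2\lambda_1>1$, put $\mathcal I_j=\sum_{|v|=j}W_v^2\,m(T_v)\le S_j$. Equation~\eqref{eq:m} gives
\[
\mathcal I_j-\mathcal I_{j+1}=\sum_{|v|=j}W_v^2\,m(T_v)^2\enspace .
\]
By Eq.~\eqref{eq:distort}, $W_v$ is within a constant factor of a quantity that does not depend on $T_v$ once the label of $v$ is given. Since $\min_a\EE_am^2>0$, there is $c'>0$ with
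\[
\EE\mathcal I_j-\EE\mathcal I_{j+1}\ge c'\,\EE S_j\ge c'\,\EE\mathcal I_j\enspace .
\]
So $\EE\mathcal I_j$ decays exponentially, and so does $\EE S_j\le\EE\mathcal I_j/c'$.

In both cases, repeated use of Eq.~\eqref{eq:mecke} and monotonicity in $E$ give $\EE[\sL^j1(T)]\le\EE S_j$. The value $\sL^j1(\xi)$ depends only on the root label and the mark. By Eq.~\eqref{eq:distort}, changing the mark changes it by a bounded factor. This proves the uniform bound on $\sL^j1$. The last two assertions of the lemma follow by iterating
\[
\gamma-\gamma^{(r)}=z^2\gamma\gamma^{(r)}\sum_c\big(\gamma_c-\gamma_c^{(r-1)}\big),\qquad
\partial_E\gamma^{(r)}=(\gamma^{(r)})^2\Big(1+z^2\sum_c\partial_E\gamma_c^{(r-1)}\Big)\enspace .
\]

\section{Local estimates in the network}\label{app:graph}
This appendix proves Lemma~\ref{lem:graph}.

\emph{Neighborhoods.} We use the standard breadth-first exploration (see, e.g., Ref.~\cite{blm}). Fix $\Lambda>\max(1,\max_ad_a)$. The size of a ball of radius $r$, divided by $\Lambda^r$, has a uniformly bounded exponential moment. So with probability $1-O(n^{-10})$, all balls of every radius $r$ have at most $\Lambda^r\log^2n$ nodes. Choosing $\alpha$ small gives (i). A ball with at most $n^{1/100}$ nodes offers at most $n^{1/50}$ places for an edge that closes a cycle. It therefore has two such edges with probability $O(n^{-3/2})$. Each step of the exploration can be coupled with the offspring law of $T$ with error $O(n^{-1/3})$. An exploration of at most $n^{1/100}$ nodes can thus be coupled with $T$ with error $O(n^{-1/4})$, even after that many other nodes have been excluded.

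This coupling and Lemma~\ref{lem:tree} give the expectations of the averages in (ii). Each average is formed from a bounded function of the balls of radius $R+1$. On the set of networks satisfying (i), which is closed under deleting edges, changing one edge changes it by $O(n^{-99/100})$. Extend it to all networks with the same Lipschitz constant in Hamming distance. The Bernstein form of the bounded-differences inequality~\cite{mcdiarmid}, with total edge variance $O(n)$, bounds the probability of a deviation $n^{-1/10}$ by $\exp(-\Omega(\sqrt n))$. This proves (ii).

\emph{Uniform decay along branches.} A \emph{branch} of depth $r\le R+1$ is given by an edge $uv$ such that, after deleting this edge, the ball of radius $r$ around $v$ is a tree that does not contain $u$. On a branch define $S_j$, for $j\le r$, using the marks $\gamma_0^{(r-|x|)}$ at each node $x$. On the tree $T$ these marks are at most the limiting ones. Let $S_j^*$ be the maximum of $S_j$ over all branches. Decrease $c$ in Lemma~\ref{lem:tree} so that $e^{-c}\ge z^2$, and put $c_0=c/8$. We claim that with probability $1-O(n^{-10})$,
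\begin{equation}\label{eq:uniform}
S_j^*\le n^{\epsilon/4}e^{-c_0j}\quad\text{for all }j\le R+1\enspace .
\end{equation}

Let $j_0=\lceil\epsilon_1\log n\rceil$, where $\epsilon_1$ is small enough that the bound on ball sizes gives Eq.~\eqref{eq:uniform} for $j\le2j_0$. Let $k=\lceil\epsilon_2\log n\rceil\le j_0$, where $\epsilon_2$ is small enough that $\Lambda^k\log^2n\le n^{c\epsilon_1/8}$. Fix $u$, $v$, $r$ and $j\ge j_0$ with $j+k\le r$. Explore $k$ generations from $v$, avoiding $u$, and then explore the subtrees of generation $k$ one at a time. Call a subtree \emph{bad} if it has $S_j>e^{-cj/2}$. By the coupling and Markov's inequality, each subtree is bad with conditional probability $O(n^{-c\epsilon_1/2})$. There are at most $n^{c\epsilon_1/8}$ subtrees. So for a large constant $J$, more than $J$ of them are bad with probability $O(n^{-13})$. Take a union bound over $u,v,r,j$. Since $W_x^2\le z^{2k}$ in generation $k$, we obtain
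\[
S_{j+k}^*\le n^{c\epsilon_1/8}e^{-cj/2}+Jz^{2k}S_j^*\le e^{-c_0(j+k)}+\tfrac12e^{-c_0k}S_j^*\qquad(j\ge j_0)\enspace .
\]
Equation~\eqref{eq:uniform} follows by induction.

\emph{Resolvents of balls.} Let $x$ be regular and $E\le0$. If the ball of radius $R+1$ is a tree, let the \emph{core} be $\{x\}$. Otherwise let it consist of the nodes within distance $R$ of $x$ that lie on the cycle or on the path from $x$ to the cycle. The rest of the ball consists of branches hanging from the core. Let $\gamma_v$ be the marks on these branches, with zero boundary values at distance $R+1$. Put $(\sZ y)(v)=z\gamma_v\,y(\text{parent of }v)$ off the core, and $(\sZ y)(v)=0$ on it. Eliminating nodes from the leaves inward gives
\begin{equation}\label{eq:ldl}
H_x-E=(I-\sZ)^{\rm T}\big(M\oplus\mathrm{diag}(1/\gamma_v)\big)(I-\sZ)\enspace .
\end{equation}
Here $M$ is the matrix $H$ of the core, viewed as a graph by itself, plus a nonnegative diagonal matrix.

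For a graph with at most one cycle and parameter $|z|$, the matrix $H$ is positive definite. The $(u,v)$ entry of its inverse is $(1-z^2)^{-1}$ times the sum of $|z|^{\rm length}$ over non-backtracking walks from $u$ to $v$. There are at most two such walks of each length. Adding a nonnegative diagonal or changing the sign of $z$ cannot increase the absolute values of these entries, as the Neumann series about the diagonal shows. Hence
\[
|(M^{-1})_{uv}|\le g_*|z|^{\mathrm{dist}(u,v)}\enspace ,
\]
with distance measured in the core. In particular $g_{xx}\le g_*$, so $\gamma_x\le\gamma_*$. The core has a bounded number of nodes at each distance from any of its nodes.

The columns of $\sZ^j$ have disjoint supports. By Eq.~\eqref{eq:uniform} and monotonicity in $E$,
\[
\|\sZ^j\|^2\le\log^3n\cdot n^{\epsilon/4}e^{-c_0(j-1)}\enspace .
\]
Let $\Theta=\mathrm{diag}(e^{c_1\mathrm{dist}(x,\cdot)})$ with $c_1=c_0/4$. Inverting Eq.~\eqref{eq:ldl} and summing geometric series gives
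\[
\|(H_x-E)^{-1}\|+\|\Theta(H_x-E)^{-1}\Theta^{-1}\|\le n^{\epsilon/2}\qquad(E\le0)\enspace .
\]
A Neumann series in $E$ extends this to $E\le\delta$, with $n^\epsilon$ on the right.

The residual $\rho_x(E)=(H-E)g_x-e_x$ is obtained by applying $-zA$ to the part of $g_x$ at distance $R$ and keeping the entries outside the ball. Also $\partial_Eg_x=(H_x-E)^{-2}e_x$. The weighted bound therefore gives
\[
\|\rho_x(E)\|+\|\partial_E\rho_x(E)\|=O\big(n^{2\epsilon}e^{-c_1R}\log^3n\big)\enspace .
\]
For small $\epsilon$, this proves (iii) with $\beta=c_1\alpha/2$. The argument for radius $R-1$ is the same.

Finally, if $E_\varphi\le\delta$, then $\varphi(x)=-\langle\varphi,\rho_x(E_\varphi)\rangle$. The spectrum of $H$ lies above $-\log^3n$, so
\[
\one_{H\le\delta}\,e_x=-\one_{H\le\delta}\,\rho_x(\delta)+\int_{-\log^3n}^{\delta}\one_{H\le E}\;\partial_E\rho_x(E)\,dE\enspace .
\]
The preceding bound gives (iv).

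\section{The transfer operator for equal degrees}\label{app:equal}
This appendix proves Lemma~\ref{lem:equal}. The operator $\cK[w]$ is unitarily equivalent to
\[
\cK'y(s)=\int_0^\infty I_0(2z\sqrt{su})\,y(u)\,w(u)\,du
\]
on $L^2(w\,du)$. If $\eta^2>d$, then $w(u)=e^{-(1+z^2)u}$. Differentiating Eq.~\eqref{eq:bessel} in $1/\gamma$ shows that $\cK'$ maps $u^ke^{z^2u}$ to $(z^{2k}s^k+\text{lower powers})\,e^{z^2s}$. These functions span a dense subspace, so the eigenvalues are $z^{2k}$.

Now let $1<\eta^2<d$. We may ignore the labels. By Eqs.~\eqref{eq:m} and \eqref{eq:intertwine}, $y_0(s)=\EE[me^{z^2s\gamma}]$ is a positive eigenfunction with eigenvalue $1/(z^2d)$. Hence
\[
P\psi=z^2d\;\cK'(y_0\psi)/y_0
\]
is a compact, positive semidefinite Markov operator, reversible for the measure proportional to $y_0^2w\,du$. It suffices to show that its largest eigenvalue $\theta$ on mean-zero functions is at most $z^2$. We may assume $\theta>0$.

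The kernel $I_0(2z\sqrt{su})$ is a positive combination of the products $s^ku^k$, so it is totally positive of order two. Thus $P$ preserves nondecreasing functions. Such functions span a dense subspace, so one of them has a nonzero projection $\psi_1$ onto the $\theta$-eigenspace. Centering it and iterating $P/\theta$ shows that $\psi_1$ is nondecreasing.

Put $t=z^2s$ and $M_k(t)=\EE[m^ke^{-tm}]$. The function $\psi=e^{z^2s}/y_0=1/M_1$ is strictly increasing and square-integrable. By Eq.~\eqref{eq:bessel}, $P\psi=z^2d\,(M_0/M_1-1)$. Therefore
\begin{equation}\label{eq:contract}
\frac{(P\psi)'}{\psi'}=z^2d\Big(M_0-\frac{M_1^2}{M_2}\Big)=z^2d\,\min_{b\in\mathbb R}\EE\big[(1-bm)^2e^{-tm}\big]\le z^2d\Big(1-\frac1\mu\Big),
\qquad \mu=\frac{\EE m^2}{(\EE m)^2}\enspace .
\end{equation}
Write $m=X/(1+X)$, where $X=z^2\sum_cm(T_c)$. The number of children is Poisson with mean $d$, so $\EE X^2/(\EE X)^2=1+\mu/d$. As a function of $X$, the difference $X/\EE X-m/\EE m$ has mean zero and changes sign once, from negative to positive. The sum $X/\EE X+m/\EE m$ is increasing. Their product thus has nonnegative mean, which says that $\mu\le1+\mu/d$. Equivalently, $d(1-1/\mu)\le1$.

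By Eq.~\eqref{eq:contract}, the function $z^2\psi-P\psi$ is nondecreasing. Nondecreasing functions are nonnegatively correlated, so
\[
0\le\mathrm{Cov}(\psi_1,\ z^2\psi-P\psi)=(z^2-\theta)\,\mathrm{Cov}(\psi_1,\psi)\enspace .
\]
The last covariance is positive, and hence $\theta\le z^2$.

\end{document}
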